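# Polynomial-time quantum adiabatic optimization of random K-SAT at densities $2^K/\mathrm{poly}(K)$, for large K

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Quantum Adiabatic Evolution algorithm, with a uniform transverse field and a linear schedule, on random $K$-SAT and positive $K$-NAE SAT with $N$ variables and $M=\gamma N$ clauses. We prove that for every sufficiently large fixed $K$ and every $\gamma\le c_0\,2^K/(K^3\ln K)$, with $c_0$ an absolute constant, the algorithm finds a satisfying assignment in time $N^5$ with high probability. The excitation gap at every point $\tau<1$ of the evolution is at least $(1-\tau)N^{-z}$, where $z=K^5 2^{-K}$. The dynamic threshold of the algorithm therefore lies within a factor $\mathrm{poly}(K)$ of the satisfiability threshold. The proof integrates out the variables of typical degree and treats the remaining core by a multiscale percolation argument. For large $K$ we also prove a gap of at least $(1-\tau)/2K$ for every formula in which each variable occurs at most $c_0\,2^{K/2}/K^2$ times.

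## I. Introduction

A basic question about the quantum adiabatic algorithm (QAA) of Farhi and coworkers [1] is whether it can solve typical instances of an NP-complete problem. For Satisfiability the answer should depend on the ratio $\gamma=M/N$ of clauses to variables. Smelyanskiy, Knysh and Morris [2] proposed that there is a dynamic threshold $\gamma_d$ at which the running time changes from polynomial to exponential. They estimated it within an annealing approximation. For positive $K$-NAE SAT with $6\le K\le10$ their values are close to $1.9\cdot2^K/K$.

Much of the later work concerns obstacles to the algorithm. First-order transitions were found numerically and by the cavity method [3,4]. Altshuler, Krovi and Roland [5] argued that avoided crossings near the end of the evolution defeat the algorithm on random Exact Cover, a conclusion disputed in [6].

Rigorous positive results cover special cost functions, such as functions of the Hamming weight [7,8] and oracle constructions [9]. Perturbation theory gives a gap at bounded degree, but only while the transverse field dominates [10]. The quantum local lemma algorithm of [11] is a different procedure, for frustration-free Hamiltonians. To our knowledge, the QAA has not been proved to solve random $K$-SAT in polynomial time at any density where the hypergraph has a giant component, that is, for any $\gamma>1/[K(K-1)]$.

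Here we prove that, for large $K$, the polynomial phase extends to $\gamma=c_0\,2^K/(K^3\ln K)$. The algorithm is not modified and the instance is not preprocessed. We do not claim a quantum speedup. Classical algorithms find solutions up to $(1-o_K(1))2^K\ln K/K$ [12] and also sample them in our range [13].

There are two difficulties. First, the ratio of the clause penalty to the transverse field diverges at the end of the evolution. We use instead the small *probability* that a clause is violated in an interval of imaginary time, in the spirit of counting versions of the Lovász local lemma [14,15]. Second, degrees are unbounded. Variables of high degree can be slow, and in imaginary time they form infinitely long line defects. Such defects have been studied by percolation methods on lattices [16], and for the contact process on random graphs [17]. We need a new estimate that allows both exponential volume growth and interactions of unbounded range.

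Section II reduces the running time to a gap estimate, and Section III states the results. Section IV constructs a core containing the variables of high degree. Section V integrates out the other variables, and Section VI bounds the gap. We discuss what remains open in Section VII. Appendix A proves the percolation estimate, and Appendix B treats arbitrary formulas of bounded degree.

## II. Quantum Adiabatic Evolution Algorithm

Let $\mathcal H_P$ be the diagonal operator that counts violated clauses. The algorithm starts from the uniform superposition, evolves for time $T$ under

$$\mathcal H(\tau)=-(1-\tau)\sum_{j=1}^N\sigma_x^j+\tau\,\mathcal H_P,\qquad \tau=t/T,$$

and measures in the computational basis. Let $\lambda_0(\tau)\le\lambda_1(\tau)$ be the two lowest eigenvalues. Put

$$H_0=\sum_j\frac{1-\sigma_x^j}{2},\qquad H_J=H_0+J\mathcal H_P,$$

and let $\Delta_J$ be the gap of $H_J$. Then

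$$\lambda_1(\tau)-\lambda_0(\tau)=2(1-\tau)\Delta_J,\qquad J=\frac{\tau}{2(1-\tau)}.\tag{1}$$

**Lemma 1.** Suppose that the instance is satisfiable, $M=O(N)$, and $\Delta_J\ge N^{-1/10}$ for all $J\ge0$. Then for every $T\ge N^5$ the algorithm fails to output a solution with probability $O(N^{-1/10})$.

*Proof.* We use Theorem 3 of [18]. For a linear path with a simple ground state and gap $g(\tau)$, it bounds the distance between the projections onto the evolved state and onto the ground state at $\tau_1$ by

$$\frac1T\left[\frac{\|\dot{\mathcal H}\|}{g(0)^2}+\frac{\|\dot{\mathcal H}\|}{g(\tau_1)^2}+7\int_0^{\tau_1}\frac{\|\dot{\mathcal H}\|^2}{g(\tau)^3}\,d\tau\right].$$

For $\tau_1=1-N^{-11/10}$ this is $O(N^{9/2}/T)=O(N^{-1/2})$. We may thus continue the evolution from the exact ground state at $\tau_1$.

The operator $F(\tau)=\mathcal H_P+2\tau^{-1}(1-\tau)H_0$ commutes with $\mathcal H(\tau)$, has the same ground state, and has a negative semidefinite derivative. Its expectation therefore does not increase. Using a solution as a trial state, the expectation at $\tau_1$ is at most $N(1-\tau_1)/\tau_1=O(N^{-1/10})$. At $\tau=1$ it is the mean number of violated clauses. ∎

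## III. The Models

A clause involves $K$ distinct variables and forbids one or two of their $2^K$ assignments. In $K$-SAT it forbids one. In positive $K$-NAE SAT it forbids the two constant assignments. In the random ensemble the variable sets of $M=\lfloor\gamma N\rfloor$ clauses are chosen independently and uniformly. The degree of a variable is the number of clauses that contain it.

There are absolute constants $c_0>0$ and $K_0$ for which the following two theorems hold.

**Theorem 1.** Fix $K\ge K_0$ and $0<\gamma\le c_0\,2^K/(K^3\ln K)$, and let $z=K^52^{-K}$. With probability tending to one as $N\to\infty$, the random hypergraph has the following properties for every choice of the forbidden assignments.

1. The instance is satisfiable, and $\lambda_1(\tau)-\lambda_0(\tau)\ge(1-\tau)N^{-z}$ for all $0\le\tau<1$.
2. For every $T\ge N^5$ the algorithm outputs a solution with probability $1-O(N^{-1/10})$.

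The factor $1-\tau$ is necessary, since a variable of degree zero has excitation energy $2(1-\tau)$.

Define $\gamma_d$ as the largest density below which the algorithm succeeds in polynomial time with high probability. By the first moment bound, random $K$-SAT and positive $K$-NAE SAT are unsatisfiable above $2^K\ln2$. Hence, in both models and for $K\ge K_0$,

$$c_0\,\frac{2^K}{K^3\ln K}\le\gamma_d\le2^K\ln 2 .$$

**Theorem 2.** Fix $K\ge K_0$. Every instance in which all degrees are at most $c_0\,2^{K/2}/K^2$ is satisfiable and has $\lambda_1(\tau)-\lambda_0(\tau)\ge(1-\tau)/2K$. Property 2 of Theorem 1 holds for it as well.

In the proof of Theorem 1 we use the parameters

$$L=\ln K+12,\qquad p=64KL\,2^{-K},\qquad D=\lfloor e^{-20}/(Kp)\rfloor,\qquad m=\lceil\ln^2N\rceil .$$

Thus $D$ is of order $2^K/(K^2\ln K)$. We choose $c_0$ so that $\gamma\le D/4K$. Throughout, $K$ is large and $N$ is large depending on $K$. All estimates are uniform in $J$ and in the forbidden assignments.

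## IV. The Core of the Random Hypergraph

### A. Construction

Call a variable *heavy* if its degree exceeds $D$. For a set of variables, $\deg$ denotes the sum of their degrees and $\deg^*$ the sum over the heavy ones. A set of clauses is *connected* if its intersection graph is connected.

**Lemma 2.** With probability tending to one:

- **(G1)** any $s\le\ln^3N$ clauses cover at least $(K-\frac32)s$ variables;
- **(G2)** the variables covered by any connected set of $s$ clauses have $\deg^*\le6K(Ks+\ln N)$.

*Proof.* Expose the variables of $s\le\ln^3N$ given clauses one at a time. Each repeats an earlier one with probability at most $2Ks/N$. The expected number of sets violating (G1) is thus at most

$$\sum_s(e\gamma N/s)^s\,2^{Ks}(2Ks/N)^{3s/2}=o(1).$$

For (G2), count spanning trees. The expected number of connected sets of $s$ clauses is at most $\binom Ms s^{s-2}(K^2/N)^{s-1}\le N2^{Ks}$. Condition on such a set, and choose a subset $Y$ of its variables in one of at most $2^{Ks}$ ways. For any other clause $c$, convexity gives $\mathbb E\,e^{|c\cap Y|/K}\le1+2|Y|/N$. Hence

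$$\mathbb E\,e^{\deg(Y)/K}\le e^{s+D|Y|/2K}.$$

By Markov's inequality, $\deg Y$ exceeds both $D|Y|$ and $6K(Ks+\ln N)$ with probability at most $e^{s-3Ks}N^{-3}$. The union bound is $N^{-2}\sum_s(4^Ke^{1-3K})^s=o(1)$. ∎

From now on we assume only (G1) and (G2). We use a standard closure procedure, similar to the one in [19]. Mark the heavy variables. As long as an unmarked clause has at least three marked variables, mark that clause and all its variables. The marked variables and clauses form the *core*. Its connected components, which may be single variables, are called *islands*. Every clause outside the core contains at most two core variables.

At any stage, an island with $h$ heavy variables and $s$ marked clauses has at most $h+(K-3)s$ variables. If $1\le s\le\ln^3N$, then (G1) gives $s\le h$. Next (G2) gives $Dh\le6K(Kh+\ln N)$, so $h\le\ln N$. One step merges at most $K$ islands and adds one clause, so the condition $s\le\ln^3N$ persists. By induction, every island $I$ satisfies

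$$s\le h\le\ln N,\qquad |I|\le Kh\le K\deg^*(I)/D.\tag{2}$$

### B. Resetting an island

Let $H_I$ be the Hamiltonian $H_J$ formed from the variables and core clauses of $I$ alone. The operator $-H_0$ generates the process in which each spin is *refreshed* to a uniform value at rate one. By the Feynman–Kac formula, the kernel of $e^{-tH_J}$ is obtained by weighting the paths of this process by $\exp(-J\int_0^t\mathcal H_P)$.

**Lemma 3.** There is an absolute constant $A_0\ge1$ such that every island has an assignment $\zeta_I$ that satisfies its core clauses and obeys

$$e^{-H_I}(x,\zeta_I)\ge e^{-A_0|I|}\sum_ye^{-H_I}(x,y)\qquad\text{for all }x\text{ and all }J\ge0 .$$

*Proof.* Consider any $s$ core clauses of $I$. By (G1), at least $(K-3)s$ variables occur in exactly one of them. Hence all but $3s/(K-2)\le s/2$ of the clauses have three such private variables.

Starting from all core clauses of $I$, remove those with three private variables and call them layer 1. Repeat to obtain layers $2,3,\dots$. Each clause $c$ receives a layer $j(c)$ and a triple of variables that occur in no other clause of the same or a later layer. The triples are disjoint. Since the number of remaining clauses halves at each step, $\sum_cj(c)\le|I|$.

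Call a value of the triple *safe* if it disagrees with every assignment forbidden by $c$. Choose $\zeta_I$ safe on every triple. At most two values are unsafe, and the three-dimensional cube stays connected when two vertices are removed. So for each value of the triple we can prescribe eight refreshes, some possibly trivial, that lead to $\zeta_I$ through safe values only.

Let slot $j$ be the interval $(\frac12-2^{-j},\frac12-2^{-j-1})$. Consider the following event for the process started at $x$ and run on $[0,1]$.

- The last eight refreshes of the triple of each $c$ lie in slot $j(c)$ and follow the prescription.
- The last refresh of every other spin lies in $(\frac12,1)$ and gives its value in $\zeta_I$.

The event has probability $\exp(-O(|I|+\sum_cj(c)))\ge e^{-A_0|I|}$, and it forces the endpoint $\zeta_I$.

Given the times of the eight refreshes, the prescription is followed with probability $6^{-8}$ whatever the earlier history. We can therefore couple the conditioned process to an unconditioned one so that each triple, and each other spin, agrees in the two until its first prescribed refresh.

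Suppose that $c$ is violated in the conditioned process at time $t$. Then the prescribed refreshes of its triple have not begun. The other variables of $c$ belong to later layers or to no triple, so their prescribed refreshes have not begun either. Thus $c$ is also violated in the unconditioned process. Conditioning therefore does not decrease the mean Feynman–Kac weight, which proves the lemma. ∎

We use the Lovász local lemma in the following form [20]. Suppose that events $B_a$ with a dependency graph satisfy $\mathbb P(B_a)\le\alpha_a\prod_{b\sim a}(1-\alpha_b)$ with $0\le\alpha_a<1$. Then $B_a$ has probability at most $\alpha_a$ conditionally on avoiding any set of the other events.

Fix each island at $\zeta_I$ and assign the other variables at random. Each remaining clause is violated with probability at most $2^{3-K}$ and depends on at most $KD$ others. The local lemma shows that the instance is satisfiable.

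### C. Weights and distances

Give an island the weight

$$w(I)=A\,\big(|I|+\deg(I)/D\big),\qquad A=4A_0 .$$

By (2), $w(I)\le3AK\deg^*(I)/D$. For $I\ne I'$ let $d(I,I')\in[1,\infty]$ be the least size of a connected set of clauses that meets both islands, and put $d(I,I)=0$.

Let $\Lambda\ge1$ be the absolute constant of Lemma 5 below. Call a set $U$ of islands *dense* if it has a spanning tree of $d$-length at most $\Lambda w(U)$. Then

$$w(U)\le W:=36AK^2\ln N/D\qquad\text{for every dense }U.\tag{3}$$

To see this, put $u=\deg^*(U)$. Take the core clauses of $U$ together with the clauses realizing the tree, and add one clause if there are none. This is a connected set of at most $5\Lambda AKu/D$ clauses that covers $U$. By (G2), $u\le30\Lambda AK^3u/D+6K\ln N$. For large $K$ this gives $u\le12K\ln N$, and (3) follows.

Finally, $\Lambda W=O(K^4\,2^{-K}\ln K)\ln N$, so $e^{\Lambda W}\le N^{z/2}$ for large $K$.

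## V. Effective Action on the Core

### A. Path integral

Let $Z(\beta)=\mathrm{Tr}\,e^{-\beta H_J}$, where

$$\beta=nL,\qquad n=\lceil20\,m\,e^{\Lambda W}\rceil\le N .$$

We compare $Z(\beta)^2$ with $Z(2\beta)$. The first is a path integral on two time circles of length $\beta$, which we call $\mathbb T_1$. The second is a path integral on one circle $\mathbb T_2$ of length $2\beta$. Both are double covers of a base circle of length $\beta$, and each consists of $2n$ blocks of length $L$.

Let $\xi$ denote the trajectories of the core spins. Let $\nu$ be the product of the unnormalized periodic Feynman–Kac measures of the $H_I$.

For a spin $i$ outside the core we use the following reference measure. Its values $s_{i,k}$ at the block boundaries are independent and uniform. Inside the blocks it follows independent bridges of the refresh process. Introduce a *link factor* for every such spin and block, and a *clause factor* for every clause outside the core and every block:

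$$g_{i,k}=\frac{1+e^{-L}s_{i,k}s_{i,k+1}}{1+e^{-L}},\qquad g_{c,k}=\exp\Big(-J\int_{\text{block }k}\mathbf 1[c\text{ is violated}]\,dt\Big).$$

All factors lie in $[0,1]$. The transition probability over one block is $(1+e^{-L}ss')/2$. Therefore, up to a constant that is the same for both covers, the path integral equals

$$\int\nu(d\xi)\,\mathcal Z(\xi),\qquad\mathcal Z(\xi)=\mathbb E\prod_ag_a,\tag{4}$$

where $\mathbb E$ refers to the reference measure.

Two factors are *adjacent* if they involve a common spin outside the core and their blocks are equal or consecutive. For fixed $\xi$, disjoint families with no adjacency between them are independent. For a set $S$ of factors, let $\Gamma(S)$ consist of $S$ and its neighbors. For one factor, $\Gamma(a)$ contains at most $3KD$ clause factors and $3K$ link factors. Put

$$\alpha_a=\frac1{100KD}\ \text{ for a clause factor},\qquad\alpha_a=\frac1{100K}\ \text{ for a link factor}.$$

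Then $\sum_{b\in\Gamma(a)}\alpha_b\le0.06$.

### B. Weights of connected sets

Write $f_a=1-g_a$. A *run* of $S$ is a maximal string of factors of one clause in consecutive blocks. We claim that, for $|S|\le m$ and every $\xi$,

$$\mathbb E\prod_{a\in S}f_a\le\bar v(S):=(2e^{-L})^{\#\text{links in }S}\prod_{\text{runs}}p^{\lceil\text{length}/2\rceil}.\tag{5}$$

A link has $f_a\le2e^{-L}$. By (G1) and Hall's theorem, the distinct clauses in $S$ can be given disjoint sets of $K-2$ of their variables. Each clause thus owns $K-4$ spins outside the core.

If $f_{c,k}>0$, the spins owned by $c$ show one of two given patterns at some time in block $k$. The stationary refresh process visits a given pattern with probability at most $2^{4-K}(1+KL/2)$, by counting its entrances. On one block the reference measure has density at most $(1-e^{-L})^{-K}\le2$ with respect to that process. So the event has probability at most $p$. These events are independent for different clauses and for nonconsecutive blocks. Keeping every other member of each run proves (5).

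Next we show that

$$\sum_{S\ni a,\ S\text{ connected},\ |S|\le m}\bar v(S)\,e^{4|S|}\le\alpha_a.\tag{6}$$

Let $\theta=e^{-7}$. Choose a spanning tree of $S$, rooted at $a$, that contains all edges between consecutive members of runs. Give a link the weight $2e^{-L}$. Give a clause factor the weight $\theta$ if its parent belongs to the same clause, and $p/\theta$ otherwise. A run of length $\ell$ gets weight $p\theta^{\ell-2}$, which is at least $p^{\lceil\ell/2\rceil}$ because $p\le\theta^2$. So the weight of the tree is at least $\bar v(S)$.

The possible children of any vertex have total weight at most

$$2\theta+3KDp/\theta+6Ke^{-L}\le4\theta .$$

Include an extra $e^4$ per vertex. The sum $F_h$ over all trees of descendants of depth at most $h$ then satisfies $F_0=1$ and $F_{h+1}\le\exp(4\theta e^4F_h)$. Hence $F_h\le e$. The left side of (6) is at most $e^5$ times the weight of the root, and this is less than $\alpha_a$.

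### C. Cluster expansion

Property (G1) concerns only small sets of clauses. We therefore compare $\mathcal Z$ with a truncated expansion.

**Lemma 4.** Let $\epsilon_N=N^3e^{-m}$. Uniformly in $\xi$,

$$\ln\mathcal Z(\xi)=\sum_{X\text{ connected},\ |X|<m}\Phi_X(\xi)+O(\epsilon_N).$$

The function $\Phi_X$ is determined by the factors in $X$, by the same formula on both covers. Moreover $|\Phi_X|\le\varphi_X$, where the numbers $\varphi_X$ are invariant under time translation and satisfy

$$\sum_{X\ni a}\varphi_X\,e^{3|X|}\le\alpha_a.\tag{7}$$

*Proof.* Fix $\xi$. For a set $\mathcal A$ of factors let $\mathcal Z(\mathcal A)=\mathbb E\prod_{a\in\mathcal A}g_a$. Regard $f_a$ as the conditional probability of a bad event, using an extra independent uniform variable. By (6), $\mathbb Ef_a\le e^{-4}\alpha_a$. The local lemma gives $\mathcal Z(\mathcal A)\ge(1-\alpha_a)\mathcal Z(\mathcal A\setminus a)$. Hence

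$$\mathcal Z(\mathcal A\setminus\Gamma(S))\le e^{|S|}\mathcal Z(\mathcal A).\tag{8}$$

Let $v(S)=(-1)^{|S|}\,\mathbb E\prod_{a\in S}f_a$. For $a\in\mathcal A$, write $g_a=1-f_a$. In the second term start with $S=\{a\}$. Repeatedly take the first undecided neighbor $b$ of $S$ and write $g_b=1-f_b$, so that $b$ is either discarded or added to $S$. Stop when no undecided neighbor remains or when $|S|=m$. This gives

$$\mathcal Z(\mathcal A)=\mathcal Z(\mathcal A\setminus a)+\sum_{|S|<m}v(S)\,\mathcal Z(\mathcal A\setminus\Gamma(S))+\mathcal R,\tag{9}$$

$$|\mathcal R|\le\sum_{|S|=m}\bar v(S)\,\mathcal Z(\mathcal A\setminus\Gamma(S)).$$

Both sums run over connected $S\subseteq\mathcal A$ containing $a$. To bound $\mathcal R$ we replaced the undecided neighbors of $S$ by 1.

Call a connected set of size less than $m$ a polymer. Let $\tilde{\mathcal Z}(\mathcal A)$ be the sum of $\prod v(S)$ over families of disjoint, mutually nonadjacent polymers in $\mathcal A$. It satisfies (9) with $\mathcal R=0$. The ratio $\rho=\tilde{\mathcal Z}/\mathcal Z$ therefore obeys

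$$\mathcal Z(\mathcal A)\,[\rho(\mathcal A)-\rho(\mathcal A\setminus a)]=\sum_{|S|<m}v(S)\,\mathcal Z(\mathcal A\setminus\Gamma(S))\,[\rho(\mathcal A\setminus\Gamma(S))-\rho(\mathcal A\setminus a)]-\rho(\mathcal A\setminus a)\,\mathcal R .$$

We prove $|\rho(\mathcal A)-\rho(\mathcal A\setminus a)|\le\alpha_ae^{-m}$ by induction on $|\mathcal A|$. There are $O(N^2)$ factors and $\rho(\emptyset)=1$, so the hypothesis gives $|\rho(\mathcal A\setminus a)|\le2$. It also bounds the bracket on the right by $|S|e^{-m}$. By (8) and (6),

$$|\rho(\mathcal A)-\rho(\mathcal A\setminus a)|\le e^{-m}\sum_{|S|<m}\bar v(S)\,|S|e^{|S|}+2e^m\sum_{|S|=m}\bar v(S)\le\alpha_ae^{-m}.$$

Thus $\ln\mathcal Z=\ln\tilde{\mathcal Z}+O(\epsilon_N)$.

We now use the Kotecký–Preiss criterion [21, Theorem 5.4]. Suppose that polymer weights $u$ satisfy $\sum_{S'\cap\Gamma(S)\ne\emptyset}|u(S')|e^{|S'|}\le|S|$ for every polymer $S$. Then the Mayer series for the logarithm of the partition function converges absolutely. The absolute values of the terms containing $S$ sum to at most $|u(S)|e^{|S|}$.

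By (6), the criterion holds for $u(S)=\bar v(S)e^{3|S|}$, and hence also for $v$. Let $\Phi_X$ collect the terms of $\ln\tilde{\mathcal Z}$ whose polymers have union $X$. Let $\varphi_X$ be the sum of their absolute values with $\bar v$ in place of $v$. Then (7) follows from (6). By (7), dropping the terms with $|X|\ge m$ costs $O(\epsilon_N)$. ∎

## VI. The Excitation Gap

We use the following estimate, proved in Appendix A. For points $x=(v,t)$ and $y=(v',t')$, write $d(x,y)=d(v,v')$ and $|x-y|=|t-t'|$. Terms of zero probability are omitted from sums.

**Lemma 5.** There is an absolute constant $\Lambda\ge1$ with the following property. Let $V$ be a finite set with weights $w(v)\ge1$ and a symmetric function $d\in[0,\infty]$ vanishing on the diagonal. Consider independent percolation on $V\times\mathbb Z$. Each vertical edge $\{(v,t),(v,t+1)\}$ is closed with probability $e^{-w(v)}$. Each member $X$ of a countable family of finite sets, called bonds, is open with probability $\kappa_X\le\frac12$, and then joins all its points. Assume that

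$$\sum_{X\ni x}\kappa_X\sum_{y\in X}e^{d(x,y)+|x-y|}\le w(v)\qquad\text{for all }x=(v,t).\tag{10}$$

Assume also that $w(U)\le W$ whenever $U\subseteq V$ has a spanning tree of $d$-length at most $\Lambda w(U)$. Then

$$\mathbb P(x\leftrightarrow y)\le e^{\Lambda W}\exp\big(-e^{-\Lambda W}|x-y|\big).$$

### A. Comparison of the two covers

The construction is a two-replica random cluster representation, related to disagreement percolation [22]. Its sites are the pairs $(I,k)$, where $I$ is an island and $k$ is a block of the base circle.

A connected set $X$ of fewer than $m$ factors on the base circle has two disjoint lifts to either cover. Let $\Psi_X$ be the sum of $\Phi$ over the two lifts. It depends on $\xi$ only through the *footprint* of $X$. This is the set of sites $(I,k)$ such that $X$ contains a factor $(c,k)$ with $c\cap I\ne\emptyset$.

By Lemma 4, the integral (4) equals

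$$Z'[\mathbb T]=\int\nu(d\xi)\prod_Xe^{\Psi_X}$$

up to a factor $1+O(\epsilon_N)$. Write

$$e^{\Psi_X}=e^{-2\varphi_X}\big[1+(e^{\Psi_X+2\varphi_X}-1)\big].$$

Both terms in the bracket are nonnegative. Call the bond $X$ *open* when the second is chosen. An open bond joins the sites of its footprint. Call the vertical edge between $(I,k-1)$ and $(I,k)$ *closed* if the island equals $\zeta_I$ at both points above time $kL$.

Then $Z'[\mathbb T]$ is a sum of nonnegative weights, one for each percolation configuration. At a closed edge the spin values on both sheets are fixed. The weight is therefore a product over clusters, times a constant common to both covers.

Call a configuration *short* if no open path has a net displacement of $n/4$ or more blocks around the base circle. In a short configuration each cluster, together with its bonds, lies above a proper arc. Over a proper arc the two covers are identical, so the configuration has the same weight on both. Consequently

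$$Z'[\mathbb T_2]\ge Z'[\mathbb T_1]\;\mathbb P_1(\text{short}),\tag{11}$$

where $\mathbb P_1$ is the normalized joint law of $\xi$ and the bonds on $\mathbb T_1$.

### B. Domination by independent percolation

Given $\xi$, the bonds are independent. Each is open with probability at most $\kappa_X:=4\varphi_X\le\frac12$.

Now consider the marginal law of $\xi$. Condition on everything except the trajectories of island $I$ during $(kL-1,kL+1)$ on the two circles. This determines all vertical edges but one. Let $u(x)=\sum_ye^{-H_I}(x,y)$. Without the terms $\Phi_X$, an island with boundary values $x,y$ passes through $\zeta_I$ at the midpoint with probability

$$\frac{e^{-H_I}(x,\zeta_I)\,e^{-H_I}(\zeta_I,y)}{e^{-2H_I}(x,y)}\ge e^{-2A_0|I|}.$$

Here we used Lemma 3, the symmetry of the kernel, and $e^{-2H_I}(x,y)\le u(x)u(y)$.

By (7), the terms $\Phi_X$ that depend on these trajectories have total absolute value at most $4\deg(I)/(100KD)$. So the edge is closed with conditional probability at least

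$$e^{-4A_0|I|-\deg(I)/D}\ge e^{-w(I)} .$$

Revealing the vertical edges one at a time shows that the configuration is dominated by the independent model with parameters $\kappa_X$ and $e^{-w(I)}$.

The clauses occurring in $X$ form a connected set, and the footprint has at most $2|X|$ sites. Any two of them satisfy $d(x,y)+|x-y|\le2|X|$. By (7), the left side of (10) is at most $8\deg(I)/(100KD)\le w(I)$. The other hypothesis of Lemma 5 is (3).

Stop a path when its displacement first reaches $n/4$. It then lies, with its bonds, above a proper arc, where the independent model agrees with the model on $V\times\mathbb Z$. Summing Lemma 5 over the endpoints gives

$$\mathbb P_1(\text{not short})\le N^{O(1)}\exp(-e^{-\Lambda W}n/4)\le N^{O(1)}e^{-5m}=O(\epsilon_N).$$

### C. Proof of Theorem 1

Let $q_0\ge q_1\ge\dots$ be the Gibbs probabilities of the eigenstates of $H_J$ at inverse temperature $\beta$. By (11),

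$$q_0\ge\sum_jq_j^2=\frac{Z(2\beta)}{Z(\beta)^2}\ge1-O(\epsilon_N).$$

Hence $e^{-\beta\Delta_J}=q_1/q_0=O(\epsilon_N)$, and

$$\Delta_J\ge\frac m{2nL}\ge\frac{e^{-\Lambda W}}{42L}\ge N^{-z}\qquad\text{for all }J\ge0 .$$

Satisfiability was shown in Section IV B. Equation (1) gives property 1. Since $z\le\frac1{10}$ for large $K$, Lemma 1 gives property 2. ∎

## VII. Conclusion

For large $K$, the dynamic threshold proposed in [2] satisfies $\ln\gamma_d=K\ln2-O(\ln K)$ in random $K$-SAT and positive $K$-NAE SAT. In the range of Theorem 1, neither a first-order transition nor an avoided crossing near the end of the evolution produces an exponentially small gap.

The proved range is smaller by a factor of order $K^2\ln K$ than the scale $2^K/K$ suggested by the annealing approximation. Our expansion takes absolute values, and closing this gap will probably require cancellations between clauses. The results do not cover small $K$. They also do not cover positive 1-in-$K$ SAT, whose clauses forbid most assignments.

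## Appendix A: Percolation with slow lines

We prove Lemma 5. At each scale, slow lines that are close together are merged and fast ones are eliminated. This follows the idea of the strong-disorder renormalization group [23]. The accounting, in which a group pays for its links from a budget, is modeled on the primal–dual method for Steiner trees [24].

A *path* is an open path that repeats no point and no bond. We use two standard inequalities [25]. Harris's inequality says that decreasing events are positively correlated. The BK inequality bounds the probability that increasing events occur disjointly by the product of their probabilities. Both extend to our events by monotone limits.

The *hazard* of an increasing event $E$ is $-\ln(1-\mathbb P(E))$. It is at least $\mathbb P(E)$, and it is at most $2\mathbb P(E)$ when $\mathbb P(E)\le\frac12$. By Harris's inequality it is subadditive over unions.

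### 1. The induction

Fix a large absolute integer $R_0$, and put

$$R_{k+1}=R_k^4,\qquad r_k=\ln R_k,\qquad\delta_k=7r_k .$$

At level $k$ we construct a family $\mathcal C_k$ of disjoint subsets of $V$, called *groups*, with union $V_k$. We also construct symmetric lengths $d_k(C,C')$ with $d_k(C,C)=0$, and budgets $b(C)\ge0$. For points, $d_k(x,y)$ is the length between their groups.

A *$k$-jump* is a path between two points of $V_k\times\mathbb Z$ with no interior point in that set, other than a single vertical edge. Let $h_k(x,y)$ be the hazard of a $k$-jump from $x$ to $y$.

A group $C$ is *crossed* over $[t,t']$ if a path that meets no other group of its level joins a point of $C$ at a time $\le t$ to a point of $C$ at a time $\ge t'$.

We maintain three properties, for all $C\in\mathcal C_k$ and all $t$.

- **(a)** $d_k(C,C')\ge\delta_k$ for $C'\ne C$.
- **(b)** $\sum_{x\in C\times\{t\}}\sum_yh_k(x,y)\,e^{d_k(x,y)+|x-y|/R_k}\le(3-2^{-k})\,w(C)$.
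- **(c)** With probability at least $e^{-b(C)}$, the group $C$ is not crossed over $[t,t+R_k]$.

At level 0 the groups are the connected components of the relation $d<\delta_0$. Let $d_0$ be the least value of $d$ between two groups, and let $b(C)=3w(C)$. Then (a) is clear and (b) follows from (10). For (c), close the vertical edges of $C$ between $t$ and $t+1$. Also exclude all 0-jumps within $C$ from times $\le t$ to times $>t$. By (10) these have total hazard at most $2w(C)$.

Suppose that level $k$ has been constructed, and write $R=R_k$ and $r=r_k$. Call a $k$-jump *ordinary* if its ends lie in one group and $|x-y|\le R^2$. Call it *exceptional* otherwise. By (a) and (b),

$$\sum_{x\in C\times\{t\}}\ \sum_{y\text{ exceptional}}h_k(x,y)\,e^{(d_k(x,y)-\delta_k)_++|x-y|/R^4}\le3w(C)R^{-7}.\tag{A1}$$

An *ordinary path* in $C$ consists of vertical edges and ordinary $k$-jumps in $C$. Suppose that one goes from a time $\le t$ to a time $\ge t+2qR^2$. Its steps have duration at most $R^2$, so it contains disjoint crossings of the $q$ windows $[t+2jR^2,\,t+2jR^2+R]$, $0\le j<q$. By (c) and BK, the probability that such a path exists is at most

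$$(1-e^{-b(C)})^q.\tag{A2}$$

*Retire* the groups with $b(C)\le r$ and $w(C)\le R$, and let $V_{k+1}$ be the union of the others. In a retired group, let $G(x,y)$ be the probability of an ordinary path from $x$ to $y$, with $G(x,x)=1$. By (A2), $G(x,y)\le e^{1-|x-y|/2R^3}$. Since $|C|\le w(C)\le R$,

$$\sum_yG(x,y)\,e^{|x-y|/R^4}\le R^5.\tag{A3}$$

For distinct surviving groups, let $d'(C,C')$ be the minimum of $\sum_i(d_k(C_{i-1},C_i)-\delta_k)_+$ over chains from $C$ to $C'$ whose interior members are retired groups. Put $d'(C,C)=0$. Then $d'\le d_k$.

Call a $(k+1)$-jump *irregular* if it is not an ordinary $k$-jump. Let $h'(x,y)$ be the hazard of an irregular jump from $x$ to $y$. Such a jump consists of $j+1$ exceptional $k$-jumps, for some $j\ge0$, separated by $j$ ordinary paths in retired groups.

For $j\ge1$ and fixed intermediate points, BK bounds the probability of the pieces by a product. The product is at most $\frac12$, because one of the jumps starts in a retired group and so has probability at most $3R^{-6}$. The hazard is therefore at most twice the product. Summing with (A1) and (A3), we get

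$$\sum_{x\in C\times\{t\}}\sum_yh'(x,y)\,e^{d'(x,y)+|x-y|/R^4}\le3w(C)R^{-7}\Big[1+2\sum_{j\ge1}(3/R)^j\Big]\le4w(C)R^{-7}.\tag{A4}$$

Form $\mathcal C_{k+1}$ by merging surviving groups that are connected under the relation $d'<\delta_{k+1}$. Let $d_{k+1}$ be the least value of $d'$ between constituents. Then (a) holds. Since $h_{k+1}\le h_k+h'$ and $d_{k+1}\le d'\le d_k$, property (b) follows from (A4).

To prove (c), let $C'$ be a new group with constituents $C_i$, and consider the window $[t,t+R^4]$. The group is not crossed if both of the following hold.

1. No irregular jump between points of $C'$ has a time interval, between its endpoints, that meets the window.
2. No $C_i$ contains an ordinary path across the window.

Indeed, take a crossing path. Keep the part that ends at its first visit to $C'$ at a time $\ge t+R^4$ and starts at the last preceding visit at a time $\le t$. Under condition 1 this part is an ordinary path in a single $C_i$.

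By (A4), the jumps in condition 1 have total hazard at most $16w(C')R^{-3}\le w(C')/R$. By (A2) with $q=R$, condition 2 holds for $C_i$ with probability at least $\frac12\min(1,Re^{-b(C_i)})$. By Harris's inequality, (c) holds for any budget that is at least

$$\sum_i\big[(b(C_i)-r)_++1+w(C_i)/R\big].$$

Each $C_i$ has $b(C_i)>r$ or $w(C_i)>R$. In both cases its term is at most the corresponding term of

$$b(C'):=\sum_i\Big[b(C_i)-\frac r2+\frac{2r\,w(C_i)}R\Big].\tag{A5}$$

This completes the induction.

### 2. Number of levels

Let $n_j(U)$ be the number of level-$j$ groups contained in $U$. Take $R_0$ so large that $\sum_j2r_j/R_j\le1$. For $C\in\mathcal C_k$, iterating (A5) and using $b(C)\ge0$ gives $\sum_{j<k}r_jn_j(C)\le8w(C)$. Since $r_k=4r_{k-1}$ for $k\ge1$,

$$\sum_{j\le k}r_j\,n_j(C)\le B\,w(C),\qquad B=40+r_0.\tag{A6}$$

*Claim.* Suppose that $\mathcal S\subseteq\mathcal C_k$ has a spanning tree of $d_k$-length $\lambda$. Then there is a set $U\subseteq V$, a disjoint union of the members of $\mathcal S$ and some groups retired before level $k$, which has a spanning tree of $d$-length at most

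$$\lambda+\delta_0|U|+35\sum_{j<k}r_j\,n_j(U).$$

For $k=0$, add links shorter than $\delta_0$ inside the groups. Now let $\mathcal S\subseteq\mathcal C_{k+1}$, and let $\mathcal S^\circ$ be the family of its level-$k$ constituents. It has a spanning tree of $d'$-length at most $\lambda+\delta_{k+1}|\mathcal S^\circ|$.

Replace each edge by an optimal chain. Let $\mathcal S'$ consist of $\mathcal S^\circ$ and the retired groups that appear in the chains. Prune the resulting connected graph to a spanning tree of $\mathcal S'$. Its $d_k$-length is at most

$$\lambda+(\delta_{k+1}+\delta_k)|\mathcal S'|=\lambda+35r_k|\mathcal S'| .$$

Apply the claim at level $k$ to $\mathcal S'$. The resulting set $U$ has $n_k(U)=|\mathcal S'|$, which proves the claim at level $k+1$.

Now take $\mathcal S=\{C\}$. Each group of level less than $k$ inside $U$ lies in $C$ or in one of the retired pieces. Applying (A6) to every piece shows that $U$ has a spanning tree of length at most $42B\,w(U)$. If $\Lambda\ge42B$, then $w(C)\le w(U)\le W$, and (A6) gives $r_k\le BW$. So there is a first level $k_*$ with no groups, and $r_{k_*}\le4BW$.

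### 3. Decay of connectivity

For arbitrary $x\ne y$, let $F_k(x,y)$ be the probability of a path from $x$ to $y$ with no interior point in $V_k\times\mathbb Z$. Put

$$f_k=1+\sup_x\sum_yF_k(x,y)\,e^{|x-y|/R_k}.$$

Taking $U=\{v\}$ shows that $w(v)\le W$. Hence $f_0\le8W$ by (10).

If a path counted by $F_{k+1}$ has interior points in groups retired at level $k$, cut it at the first and the last of them. The two outer pieces are counted by $F_k$. The middle piece alternates ordinary paths and exceptional jumps among retired groups, and its weighted sum is at most $2R_k^5$ by (A1) and (A3). By BK,

$$f_{k+1}\le f_k+2R_k^5f_k^2\le R_k^6f_k^2 .$$

By induction, $\ln f_k\le3r_k+2^k\ln f_0$. Since $2^k\le\sqrt{r_k}$, we obtain $\ln f_{k_*}=O(W)$ with an absolute constant. Finally,

$$\mathbb P(x\leftrightarrow y)=F_{k_*}(x,y)\le f_{k_*}\,e^{-|x-y|/R_{k_*}} .$$

This proves Lemma 5 for a sufficiently large absolute $\Lambda$. ∎

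## Appendix B: Formulas of bounded degree

We prove Theorem 2. Let $D\ge1$ now denote the maximum degree. Use the representation of Section V A with an empty core, $L=K$, and arbitrary large $n$. As in Section V B, every factor has $\mathbb Ef_a\le p_1:=4K^22^{-K}$. Also $|\Gamma(a)|\le Q:=6KD$. For small $c_0$ we have $e^4p_1Q^2\le\frac1{10}$. The local lemma shows that the instance is satisfiable and that

$$\pi(a,\mathcal A):=1-\frac{\mathcal Z(\mathcal A)}{\mathcal Z(\mathcal A\setminus a)}=\frac{\mathbb E\big[f_a\prod_{b\in\mathcal A\setminus a}g_b\big]}{\mathcal Z(\mathcal A\setminus a)}\le2p_1 .$$

We use the 2-tree expansion of Liu, Wang, Yin, Zhang and Zhou [15]. Start with $S=\{a\}$ and declare its neighbors *kept*. While some undecided factor is adjacent to a kept one, take the first such $b$ and write $g_b=1-f_b$. In the first term discard $b$. In the second, add $b$ to $S$ and keep its undecided neighbors.

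Each term is determined by its final set $S$, whose members are pairwise nonadjacent. Since $S$ is connected in the square of the adjacency graph, there are at most $(eQ^2)^{s-1}$ terms with $|S|=s$. The set $\mathcal B(S)$ of decided factors lies within graph distance 2 of $S$ and has at most $Q^2s$ members. The undecided factors are independent of $S$ and of the kept ones. Writing $\mathcal Z(\mathcal A\setminus\mathcal B(S))/\mathcal Z(\mathcal A\setminus a)$ as a telescoping product gives

$$\pi(a,\mathcal A)=\sum_Su(S)\prod_{b\in\mathcal B(S)\setminus a}\frac1{1-\pi(b,\mathcal A_b)},\qquad|u(S)|\le p_1^{|S|},$$

for suitable sets $\mathcal A_b\subseteq\mathcal A\setminus a$. Each product is at most $e^{|S|}$.

For $j\le n/4$, let $e_j$ be the largest difference between values of $\pi$ in two systems of factors, on either cover, that coincide within $j$ blocks of $a$. Order the common factors identically in both. The terms with $2|S|\le j$ then correspond, and their systems $\mathcal A_b$ coincide within $j-2|S|$ blocks of $b$. Therefore

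$$e_j\le\sum_{s:\,2s\le j}(eQ^2)^{s-1}(ep_1)^s\,2Q^2s\;e_{j-2s}+2\sum_{s:\,2s>j}(eQ^2)^{s-1}(ep_1)^s .$$

Since $\sum_{s\ge1}2s(e^4p_1Q^2)^s<1$, induction gives $e_j\le e^{-j}$.

Insert the factors of the base circle one at a time, each with its two lifts in succession. At every insertion the systems on the two covers coincide within $\lfloor n/4\rfloor$ blocks of the new factor. Hence

$$|\ln Z(2\beta)-2\ln Z(\beta)|\le4n(N+M)\,e^{-\lfloor n/4\rfloor}.$$

On the other hand, $1-Z(2\beta)/Z(\beta)^2\ge q_1\ge2^{-N}e^{-\beta\Delta_J}$. Letting $n\to\infty$ with $\beta=nK$ gives $\Delta_J\ge1/4K$. Equation (1) and Lemma 1 complete the proof. ∎

## References

1. E. Farhi, J. Goldstone, S. Gutmann and M. Sipser, quant-ph/0001106; E. Farhi *et al.*, Science **292**, 472 (2001).
2. V. N. Smelyanskiy, S. Knysh and R. D. Morris, *Quantum adiabatic optimization and combinatorial landscapes*, quant-ph/0402199.
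3. A. P. Young, S. Knysh and V. N. Smelyanskiy, arXiv:0910.1378.
4. T. Jörg, F. Krzakala, G. Semerjian and F. Zamponi, arXiv:0911.3438.
5. B. Altshuler, H. Krovi and J. Roland, Proc. Natl. Acad. Sci. USA **107**, 12446 (2010).
6. S. Knysh and V. N. Smelyanskiy, arXiv:1005.3011.
7. B. W. Reichardt, *The quantum adiabatic optimization algorithm and local minima*, STOC 2004.
8. A. Braida, E. Bermot and S. Apers, arXiv:2606.23614.
9. Y. Zheng, arXiv:2611.24035.
10. S. Bravyi, D. DiVincenzo and D. Loss, Commun. Math. Phys. **284**, 481 (2008).
11. A. Gilyén and O. Sattath, arXiv:1611.08571.
12. A. Coja-Oghlan, SIAM J. Comput. **39**, 2823 (2010).
13. C. Wang, Y. Yin, Y. Yu and Y. Zhang, arXiv:2612.37672.
14. Z. Chen, A. Lonkar, C. Wang, K. Yang and Y. Yin, *Counting random k-SAT near the satisfiability threshold*, STOC 2025.
15. H. Liu, C. Wang, Y. Yin, Y. Zhang and C. Zhou, arXiv:2608.08616.
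16. M. Campanino, A. Klein and J. F. Perez, Commun. Math. Phys. **135**, 499 (1991); M. Aizenman, A. Klein and C. M. Newman, *Percolation methods for disordered quantum Ising models* (1993).
17. S. Bhamidi, D. Nam, O. Nguyen and A. Sly, Ann. Probab. **49**, 244 (2021).
18. S. Jansen, M.-B. Ruskai and R. Seiler, quant-ph/0603175.
19. A. Ambainis, J. Kempe and O. Sattath, arXiv:0911.1696.
20. N. Alon and J. H. Spencer, *The Probabilistic Method* (Wiley), Chapter 5.
21. S. Friedli and Y. Velenik, *Statistical Mechanics of Lattice Systems* (Cambridge University Press, 2017).
22. J. van den Berg, Commun. Math. Phys. **152**, 161 (1993).
23. D. S. Fisher, Phys. Rev. B **51**, 6411 (1995).
24. M. X. Goemans and D. P. Williamson, SIAM J. Comput. **24**, 296 (1995).
25. G. Grimmett, *Percolation*, 2nd ed. (Springer, 1999), Chapter 2.
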